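# THE OPTIMAL ERROR EXPONENT OF COMPRESSIVE SIGNAL CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compressive Sampling (CS) records a signal through random projections, which can later be used to identify it among $m$ known candidates. Haupt, Castro, Nowak, Fudge and Yeh bounded the error after $k$ noisy Gaussian projections by $(m-1)(1+S/4)^{-k/2}$, where $S$ is the signal-to-noise ratio of the closest pair of candidates. This paper proves that every class admits a least-squares classifier with fixed offsets whose error, for every true signal and every $0<\rho\le1$, is at most
$$\frac{m^\rho-1}{2^{1+\rho}-2}\left(1+\frac{S}{2(1+\rho)}\right)^{-k\rho/2}.$$
Matching lower bounds show that this gives the exact minimax error exponent at every rate. They also show that the worst-case number of observations needed is $2\log m/\log(1+S/2)$ to first order, which at low SNR is half the earlier guarantee. Ordinary least squares satisfies the new bound on average over the class, but can fail to do so for individual signals.

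## 1. INTRODUCTION AND MOTIVATION

In Compressive Sampling (CS), a signal is observed through its inner products with random vectors. These vectors are not tailored to any family of signals, so the data can be collected before the candidates are known. A guarantee for classification should then hold for any class, and depend only on coarse features such as its size and minimum distance. This paper asks for the best guarantee of that kind and determines its exponent.

The closest earlier result is that of Haupt et al. [1], recalled in Section 2. Davenport et al. [2] used stable embeddings to prove a related bound when the noise enters before projection. Wimalajeewa et al. [3] gave bounds in terms of Kullback–Leibler and Chernoff distances, and Reboredo et al. [4] treated Gaussian mixtures at low noise. These guarantees rest on pairwise comparisons. Sharp thresholds are known for special classes of sparse vectors, where the geometry is explicit [5, 6, 7]. For orthonormal candidates the projected signals form a random Gaussian code, and Gallager's bound applies [8]. That bound needs pairwise independent codewords, which a general class does not provide. We show that its exponent nevertheless holds for every class with the same minimum distance. To our knowledge this is new.

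Matrices and vectors are written in bold, $\boldsymbol A^j$ is the $j$th row of $\boldsymbol A$, and $\|\cdot\|$ is the Euclidean norm. Logarithms are natural, and $\Pr_T$ denotes probability when candidate $T$ is the true signal.

Section 2 reviews the model and the known bound, and Section 3 states the main result. Section 4 uses two classes to show that its exponent is optimal and that its offsets are needed. Section 5 concludes. The proofs are in Sections 6 and 7.

## 2. COMPRESSIVE CLASSIFICATION BACKGROUND

Let $\mathcal F=\{\boldsymbol f_1,\dots,\boldsymbol f_m\}$ consist of $m\ge2$ distinct unit vectors in $\mathbb R^n$. For an unknown index $T$, the observer sees $\boldsymbol A$ and
$$y(j)=\langle \boldsymbol A^j,\alpha\boldsymbol f_T\rangle+w(j),\qquad j=1,\dots,k. \tag{1}$$
The entries of $\boldsymbol A$ are i.i.d. $\mathcal N(0,1/n)$, and the $w(j)$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $\boldsymbol A$. Both $\alpha\neq0$ and $\sigma>0$ are known. Put
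$$d_{min}=\min_{i\ne l}\|\boldsymbol f_i-\boldsymbol f_l\|^2,\qquad S=\frac{\alpha^2d_{min}}{n\sigma^2}.$$

The empirical risk minimizer (ERM) selects the candidate that minimizes $\|\boldsymbol y-\alpha\boldsymbol A\boldsymbol f\|^2$. Theorem 1 of [1] bounds its error, for every $T$, by
$$(m-1)(1+S/4)^{-k/2}. \tag{2}$$
This guarantees reliable classification at rates $(\log m)/k$ below $\frac12\log(1+S/4)$. The bound of [2] has the form $\frac{m-1}{2}e^{-(1-\delta)kS/8}$, where $\delta$ is the distortion of the embedding. For small $S$, neither bound is useful beyond rate $S/8$.

## 3. MAIN RESULT

Given a probability vector $\pi$ with positive entries, define the classifier
$$\widehat T_\pi=\arg\min_l\left\{\|\boldsymbol y-\alpha\boldsymbol A\boldsymbol f_l\|^2+2\sigma^2\log\frac1{\pi(l)}\right\}. \tag{3}$$
This is the maximum a posteriori (MAP) rule for the prior $\pi$. When $\pi$ is uniform, it is the ERM.

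**Theorem 1.** *Under the model (1), for $0<\rho\le1$ let*
$$B_\rho=\frac{m^\rho-1}{2^{1+\rho}-2}\left(1+\frac{S}{2(1+\rho)}\right)^{-k\rho/2}.$$

*(i) For every class $\mathcal F$, every $\pi$ and every $\rho\in(0,1]$,*
$$\sum_T\pi(T)\Pr\nolimits_T(\widehat T_\pi\ne T)\le\frac{\big(\sum_l\pi(l)^{1/(1+\rho)}\big)^{1+\rho}-1}{2^{1+\rho}-2}\left(1+\frac{S}{2(1+\rho)}\right)^{-k\rho/2}\le B_\rho .$$

*(ii) For every class $\mathcal F$ there is a $\pi^*$, depending only on $\mathcal F$, $k$ and $\alpha^2/\sigma^2$, such that*
$$\Pr\nolimits_T(\widehat T_{\pi^*}\ne T)\le\inf_{0<\rho\le1}B_\rho\qquad\text{for every }T.$$

The value $B_1$ is exactly half of (2), so the bound is smaller than (2) for all $m$, $k$ and $S$. The substantial gain comes from $\rho<1$, which extends the range of reliable rates up to
$$C=\tfrac12\log(1+S/2).$$
Part (i) applies to the unmodified ERM when the true signal is drawn uniformly, which is the setting simulated in [1].

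The vector $\pi^*$ is a least favourable prior, that is, a maximizer of the Bayes error, which is concave in $\pi$. It affects only the decision rule, so the observations can still be taken before $\mathcal F$ is known. The proof does not use the unit-norm assumption.

## 4. EXAMPLES AND OPTIMALITY

The first example is an orthonormal class, which shows that the exponent in Theorem 1 cannot be improved. Let $P^*(m,k,S)$ be the supremum of
$$\inf_{\widehat T}\max_T\Pr\nolimits_T(\widehat T\ne T)$$
over all instances of (1), in any dimension, with the given $m$, $k$ and $S$. The infimum is over all classifiers. Write
$$E_0(\rho)=\frac\rho2\log\left(1+\frac{S}{2(1+\rho)}\right).$$

**Theorem 2.** *(i) Fix $S,R>0$ and let $m=\lceil e^{kR}\rceil$. Then*
$$\lim_{k\to\infty}-\frac1k\log P^*(m,k,S)=\max_{0\le\rho\le1}\{E_0(\rho)-\rho R\}.$$

*(ii) For all $m$, $k$, $S$ and $0<\delta<1$,*
$$kC\ge(1+\delta)\log m\quad\Longrightarrow\quad P^*\le\frac2\delta\,m^{-\delta^2/6},$$
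$$kC\le(1-\delta)\log m\quad\Longrightarrow\quad P^*\ge1-\frac{8}{\delta^2\log m}-m^{-\delta/2}.$$

*The lower bounds on $P^*$ already hold for the average error on an orthonormal class.*

The exponent in (i) strictly exceeds the exponent $E_0(1)-R$ of (2) whenever $R>E_0'(1)$. Part (ii) places a sharp threshold at $k=2\log m/\log(1+S/2)$, uniformly in $S$. At $S=4$, the value in the cosine experiment of [1], this threshold is 63% of the one given by (2). The ratio tends to $1/2$ as $S\to0$.

The second example shows that the offsets in (3) cannot be dropped. Take $n=m$, let $\boldsymbol f_1=m^{-1/2}(1,\dots,1)$, and for $l\ge2$ obtain $\boldsymbol f_l$ by changing the sign of the $l$th entry of $\boldsymbol f_1$. We call this the *star class*. Define
$$J=\max_{0\le\lambda\le1}\frac12\left[\log(1+\lambda S)-\frac{\lambda^2S}{1+\lambda S}\right].$$

**Theorem 3.** *Fix $S,R>0$, let $m=\lceil e^{kR}\rceil$, and let $k\to\infty$. If $R<J$, the error of the ERM tends to $0$, uniformly over classes and true signals. If $R>J$, its error on the star class with $T=1$ tends to $1$. Moreover, $J<C$ for every $S>0$, and $J/C\to1/2$ as $S\to0$.*

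Thus for $J<R<C$ the ERM almost always misclassifies the centre of the star, while $\widehat T_{\pi^*}$ has exponentially small error on every signal.

## 5. CONCLUSIONS

Among classes of a given size and minimum-distance SNR, orthonormal classes have the worst error exponent under Gaussian compressive sampling. One nonasymptotic bound attains that exponent for all classes. Least squares meets the bound on average, and fixed offsets make it hold for each signal. We do not claim that the prefactor in $B_\rho$ is optimal. We also leave open whether orthonormal classes are exactly the worst for each finite $m$ and $k$.

## 6. PROOF OF THEOREM 1

Following [1], and Burnashev and Zigangirov [9] before it, we show that each observation contracts a potential function. Our potential differs from theirs. Fix $\rho\in(0,1]$, and for $\boldsymbol u\in[0,\infty)^m$ put
$$F(\boldsymbol u)=\Big(\sum_lu_l\Big)^{1+\rho}-\sum_lu_l^{1+\rho}\ \ge 0.$$
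The first term is the one underlying Gallager's function [8] and Arimoto's conditional Rényi entropy. The relation of that entropy to the Bayes error is studied in [10]. The new step is to prove the contraction by examining a single candidate, the one farthest from a weighted centroid.

### 6.1. Reduction to one observation

Set
$$\beta=\frac1{1+\rho},\qquad v=\frac{\beta S}2,\qquad \kappa=(1+v)^{-\rho/2},\qquad g(y)=e^{-y^2/2},\qquad c=\sqrt{\frac{1+\rho}{2\pi}}.$$
Rescale the problem by
$$\boldsymbol a_j=\sqrt n\,\boldsymbol A^j,\qquad \boldsymbol x_l=\frac{\sqrt\beta\,\alpha}{\sigma\sqrt n}\,\boldsymbol f_l,\qquad y_j=\frac{\sqrt\beta}{\sigma}\,y(j).$$
The $\boldsymbol a_j$ are independent standard Gaussian vectors, and
$$\|\boldsymbol x_i-\boldsymbol x_l\|^2\ge2v\qquad(i\ne l). \tag{4}$$
Given $\boldsymbol a_j$ and $T=l$, the density of $y_j$ is $c\,g(y_j-\langle\boldsymbol a_j,\boldsymbol x_l\rangle)^{1+\rho}$.

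**Lemma 1.** *Let $\boldsymbol a$ be a standard Gaussian vector, and write $g_l=g(y-\langle\boldsymbol a,\boldsymbol x_l\rangle)$. Under (4), every $\boldsymbol u\in[0,\infty)^m$ satisfies*
$$G(\boldsymbol u):=c\,\mathbb E\int_{\mathbb R}F(u_1g_1,\dots,u_mg_m)\,dy\ \le\ \kappa F(\boldsymbol u).$$

We first deduce part (i) of the theorem. Let $e(\pi)$ denote its left side. Since $\widehat T_\pi$ is the MAP rule,
$$e(\pi)=c^k\,\mathbb E\int_{\mathbb R^k}\Big(\sum_lU_l^{1+\rho}-\max_lU_l^{1+\rho}\Big)\,dy_1\cdots dy_k, \tag{5}$$
where $U_l=\pi(l)^\beta\prod_{j=1}^kg(y_j-\langle\boldsymbol a_j,\boldsymbol x_l\rangle)$.

Suppose $u_1\ge\dots\ge u_m\ge0$, and put $s_l=u_1+\dots+u_l$. Telescoping gives
$$F(\boldsymbol u)=\sum_{l\ge2}\left[(s_{l-1}+u_l)^{1+\rho}-s_{l-1}^{1+\rho}-u_l^{1+\rho}\right]\ge(2^{1+\rho}-2)\sum_{l\ge2}u_l^{1+\rho},$$
because each bracket is nondecreasing in $s_{l-1}$, and $s_{l-1}\ge u_l$. As $F$ is symmetric, the integrand of (5) is at most $F(\boldsymbol U)/(2^{1+\rho}-2)$.

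Now integrate out $(\boldsymbol a_k,y_k),\dots,(\boldsymbol a_1,y_1)$ in turn, applying Lemma 1 each time. The result is
$$e(\pi)\le\frac{\kappa^k\,F(\pi(1)^\beta,\dots,\pi(m)^\beta)}{2^{1+\rho}-2}.$$
This is the first inequality of (i). The second follows from $\sum_l\pi(l)^\beta\le m^{1-\beta}$.

### 6.2. The farthest candidate

Lemma 1 rests on the following estimate.

**Lemma 2.** *Assume (4). Let $\boldsymbol u$ be a probability vector with at least two positive entries, and let $\bar{\boldsymbol x}=\sum_lu_l\boldsymbol x_l$. Let $i$ maximize $\|\boldsymbol x_i-\bar{\boldsymbol x}\|$ over the support of $\boldsymbol u$. With $W\sim\mathcal N(0,1)$ independent of $\boldsymbol a$, put*
$$M=\sum_{l\ne i}q_l\,g\big(W+\langle\boldsymbol a,\boldsymbol x_i-\boldsymbol x_l\rangle\big),\qquad q_l=\frac{u_l}{1-u_i}.$$
*Then*
$$\mathbb E\big[g(W)^{\rho-1}M\big]\le\frac{\kappa}{\sqrt{1+\rho}}\qquad\text{and}\qquad\mathbb E[M^\rho]\le\frac{\kappa}{\sqrt{1+\rho}}.$$

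*Proof.* Throughout, $l$ ranges over the support of $\boldsymbol u$ with $i$ removed, and $\boldsymbol d_l=\boldsymbol x_i-\boldsymbol x_l$. If $(X,N)$ is a centred Gaussian pair with $\mathbb EN^2=1$, and $0\le t<1$, a Gaussian integration gives
$$\mathbb E\big[g(X)e^{tN^2/2}\big]=\left[(1-t)(1+\mathbb EX^2)+t\,(\mathbb E[XN])^2\right]^{-1/2}. \tag{6}$$

*The first inequality.* Take $X=W+\langle\boldsymbol a,\boldsymbol d_l\rangle$, $N=W$ and $t=1-\rho$. The bracket in (6) is
$$1+\rho+\rho\|\boldsymbol d_l\|^2\ge1+\rho+2\rho v\ge(1+\rho)(1+\rho v)\ge(1+\rho)(1+v)^\rho.$$
Averaging with the weights $q_l$ proves the first inequality. The two inequalities coincide when $\rho=1$, so assume $\rho<1$ from now on.

*Geometry.* Let $\boldsymbol b=\boldsymbol x_i-\bar{\boldsymbol x}$. By the choice of $i$,
$$\|\boldsymbol b-\boldsymbol d_l\|=\|\boldsymbol x_l-\bar{\boldsymbol x}\|\le\|\boldsymbol b\|.$$
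Squaring gives $\langle\boldsymbol b,\boldsymbol d_l\rangle\ge\|\boldsymbol d_l\|^2/2\ge v$. Also $\|\boldsymbol d_l\|\le2\|\boldsymbol b\|$, so $\langle\boldsymbol b,\boldsymbol d_l\rangle\le2\|\boldsymbol b\|^2$. Finally $\sum_lq_l\boldsymbol d_l=\boldsymbol b/(1-u_i)$, so $\sum_lq_l\langle\boldsymbol b,\boldsymbol d_l\rangle\ge\|\boldsymbol b\|^2$. Define
$$h_l=\frac{1+\langle\boldsymbol b,\boldsymbol d_l\rangle}{1+v},\qquad r=\max\left\{1,\frac{1+\|\boldsymbol b\|^2}{1+v}\right\}.$$
The three facts above imply $1\le h_l\le2r$ and $\sum_lq_lh_l\ge r$. Hence the numbers
$$z=\frac r{2r-1}\in\left(\tfrac12,1\right],\qquad\xi_l=\frac{h_l-1}{2r-1}$$
satisfy
$$0\le\xi_l\le1,\qquad\sum_lq_l\xi_l\ge1-z. \tag{7}$$

*A weighted first moment.* Choose
$$N=\frac{W+\langle\boldsymbol a,\boldsymbol b\rangle}{\sqrt{1+\|\boldsymbol b\|^2}},\qquad t=(1-\rho)z,\qquad\mu=\frac{1-\rho}{1+\rho}.$$
Let $D_l$ be the bracket in (6) for $X=W+\langle\boldsymbol a,\boldsymbol d_l\rangle$. Then
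$$D_l=(1-t)(2+\|\boldsymbol d_l\|^2)+t\,\frac{(1+\langle\boldsymbol b,\boldsymbol d_l\rangle)^2}{1+\|\boldsymbol b\|^2}\ge(1+v)\left[2(1-t)+\frac{t\,h_l^2}r\right].$$
The choice of $t$ gives $2(1-t)+t/r=1+\rho$, and also
$$\frac{t(h_l^2-1)}r=(1-\rho)\,\xi_l(h_l+1)\ge(1-\rho)\,\xi_l(2+\xi_l).$$
Since $0\le\mu\le1$, it follows that
$$D_l\ge(1+v)(1+\rho)(1+2\mu\xi_l+\mu\xi_l^2)\ge(1+v)(1+\rho)(1+\mu\xi_l)^2.$$
On $[0,1]$, the convex function $\xi\mapsto1/(1+\mu\xi)$ lies below its chord $1-(1-\rho)\xi/2$. By (6) and (7),
$$\mathbb E\big[Me^{tN^2/2}\big]=\sum_lq_lD_l^{-1/2}\le\frac{1-(1-\rho)(1-z)/2}{\sqrt{(1+v)(1+\rho)}}\le\frac{e^{-(1-\rho)(1-z)/2}}{\sqrt{(1+v)(1+\rho)}}.$$

*The second inequality.* Write $M^\rho=(Me^{tN^2/2})^\rho\,(e^{-\rho zN^2/2})^{1-\rho}$. Since $N$ is standard normal, Hölder's inequality gives
$$\mathbb E[M^\rho]\le\Big(\mathbb E\big[Me^{tN^2/2}\big]\Big)^\rho(1+\rho z)^{-(1-\rho)/2}\le\kappa\,(1+\rho)^{-\rho/2}\left[e^{\rho(1-z)}(1+\rho z)\right]^{-(1-\rho)/2}.$$
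The last bracket is at least $(1+\rho(1-z))(1+\rho z)\ge1+\rho$, which finishes the proof. ∎

### 6.3. Proof of Lemma 1

We need a scalar inequality. For each $p\in(0,1)$ there is a $\theta\in[0,1]$ such that
$$(p+(1-p)x)^\rho-p^\rho\le(1-p^\rho)\big(\theta x^\rho+(1-\theta)x\big)\qquad\text{for all }x>0. \tag{8}$$
To see this, call the left side $H(x)$ and put $s=p/(p+(1-p)x)$. Then
$$\frac{d\log H}{d\log x}=\frac{\rho(1-s)}{1-s^\rho}.$$
The quotient $(1-s^\rho)/(1-s)$ is a chord slope of the concave function $s^\rho$. It is therefore nonincreasing in $s$, and it lies in $[\rho,1]$. As $s$ decreases with $x$, the function $\log H$ is concave in $\log x$, with slopes in $[\rho,1]$. Its tangent at $x=1$ gives $H(x)\le(1-p^\rho)x^\lambda$ for some $\lambda\in[\rho,1]$. Writing $\lambda=\theta\rho+(1-\theta)$, we obtain (8) from the weighted arithmetic–geometric mean inequality.

Now let $\Delta=G-\kappa F$. We have $0<g_l\le1$ and $0\le\partial_lF(\boldsymbol u)\le(1+\rho)(u_1+\dots+u_m)^\rho$. Dominated convergence therefore shows that $\Delta$ is continuously differentiable, and that $G$ may be differentiated under the integral. Also, $\Delta$ is homogeneous of degree $1+\rho$, and it vanishes on vectors with at most one nonzero entry.

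Suppose that $\Delta$ is positive somewhere, and let $\boldsymbol u$ maximize it over probability vectors. Then $\Delta(\boldsymbol u)>0$, so $\boldsymbol u$ has at least two positive entries. At a maximizer, the derivatives $\partial_l\Delta(\boldsymbol u)$ are equal for all $l$ in the support. Euler's identity $\sum_lu_l\partial_l\Delta=(1+\rho)\Delta$ then gives
$$\partial_l\Delta(\boldsymbol u)=(1+\rho)\Delta(\boldsymbol u)>0\qquad\text{whenever }u_l>0. \tag{9}$$

Take $i$ and $M$ as in Lemma 2, and put $p=u_i$. Differentiate $G$ and substitute $y=\langle\boldsymbol a,\boldsymbol x_i\rangle+W$. The factor $c\,g_i$ becomes $\sqrt{1+\rho}$ times the standard normal density, so
$$\frac{\partial_iG(\boldsymbol u)}{1+\rho}=\sqrt{1+\rho}\;\mathbb E\left[\big(p\,g(W)+(1-p)M\big)^\rho-\big(p\,g(W)\big)^\rho\right].$$
Apply (8) with $x=M/g(W)$, and then Lemma 2:
$$\frac{\partial_iG(\boldsymbol u)}{1+\rho}\le\sqrt{1+\rho}\,(1-p^\rho)\,\mathbb E\left[\theta M^\rho+(1-\theta)g(W)^{\rho-1}M\right]\le\kappa(1-p^\rho).$$
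Since $\partial_iF(\boldsymbol u)=(1+\rho)(1-p^\rho)$, this says $\partial_i\Delta(\boldsymbol u)\le0$, contradicting (9). Lemma 1 follows, and with it part (i) of the theorem. ∎

### 6.4. From the average error to every signal

This step is Wald's least favourable prior argument [11]. Extend the MAP rule to priors with zero entries by never selecting those indices, and let $\varepsilon_T(\pi)=\Pr_T(\widehat T_\pi\ne T)$.

The vectors $\boldsymbol A\boldsymbol f_l$ are almost surely distinct, so for each $\pi$ ties have probability zero. By dominated convergence, each $\varepsilon_T$ is continuous on the closed simplex, and so is $e(\pi)=\sum_T\pi(T)\varepsilon_T(\pi)$. Let $\pi^*$ maximize $e$.

Fix $T$, and let $\pi_\eta=(1-\eta)\pi^*+\eta\delta_T$, where $\delta_T$ is the point mass at $T$ and $0<\eta<1$. No rule has average error below $e(\pi^*)$ under $\pi^*$, so
$$e(\pi^*)\ge e(\pi_\eta)=(1-\eta)\sum_l\pi^*(l)\varepsilon_l(\pi_\eta)+\eta\,\varepsilon_T(\pi_\eta)\ge(1-\eta)e(\pi^*)+\eta\,\varepsilon_T(\pi_\eta).$$
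Thus $\varepsilon_T(\pi_\eta)\le e(\pi^*)$, and letting $\eta\to0$ gives $\varepsilon_T(\pi^*)\le e(\pi^*)$.

Since $e(\pi^*)\le1-1/m$, while $\pi^*(T)=0$ would give $\varepsilon_T(\pi^*)=1$, every entry of $\pi^*$ is positive. Part (i) bounds $e(\pi^*)$ by $B_\rho$ for every $\rho$, which proves (ii). ∎

## 7. PROOFS OF THEOREMS 2 AND 3

### 7.1. Proof of Theorem 2

*Upper bounds.* Theorem 1 gives $P^*\le B_\rho$. Together with $P^*\le1$, this shows that the lower limit in (i) is at least the stated maximum.

For (ii), concavity of the logarithm gives $E_0(\rho)\ge\rho C/(1+\rho)$. Also $2^{1+\rho}-2\ge2\rho\log2$. If $kC\ge(1+\delta)\log m$, then
$$B_{\delta/2}\le\frac{m^{-\delta^2/(4+2\delta)}}{\delta\log2}\le\frac2\delta\,m^{-\delta^2/6}.$$

*Lower bounds.* For an orthonormal class, the vectors $\boldsymbol X_l=\alpha\boldsymbol A\boldsymbol f_l/\sigma$ are i.i.d. $\mathcal N(0,\frac S2\boldsymbol I_k)$, and $\boldsymbol Y=\boldsymbol y/\sigma$ is $\boldsymbol X_T$ plus standard Gaussian noise. The lower bounds are therefore classical facts about random codes (compare [12, 13]). We include proofs for completeness. Let $\gamma$ and $\phi$ be the $\mathcal N(0,S/2)$ and $\mathcal N(0,1)$ densities.

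For (i), the ERM minimizes the average error, and that minimum is
$$\mathbb E\big[1-(1-q)^{m-1}\big]\ge(1-e^{-1})\,\mathbb E\min\{1,(m-1)q\}.$$
Here $\boldsymbol X=\boldsymbol X_T$, the vector $\boldsymbol X'$ is an independent copy, and $q=\Pr(\|\boldsymbol Y-\boldsymbol X'\|<\|\boldsymbol Y-\boldsymbol X\|\mid\boldsymbol X,\boldsymbol Y)$.

Fix $\rho\in[0,1]$, put $\beta=1/(1+\rho)$, and define
$$Z(y)=\int\gamma(x)\phi(y-x)^\beta\,dx,\qquad\iota(x,y)=\log\frac{\phi(y-x)^\beta}{Z(y)}.$$
A Gaussian integration gives $\int Z^{1+\rho}=e^{-E_0(\rho)}$. Hence
$$Q(x,x',y)=e^{E_0(\rho)}Z(y)^{1+\rho}\cdot\gamma(x)e^{\iota(x,y)}\cdot\gamma(x')e^{\iota(x',y)}$$
is a probability density, symmetric in $x$ and $x'$. Differentiating the identity $\int Z^{1+\rho}=e^{-E_0(\rho)}$ in $\rho$ shows that $R_\rho:=\mathbb E_Q\,\iota(X,Y)$ equals $E_0'(\rho)$.

Let $I$ and $I'$ be the sums of $\iota$ over the $k$ coordinates of $(\boldsymbol X,\boldsymbol Y)$ and $(\boldsymbol X',\boldsymbol Y)$. For $\eta>0$, let $\mathcal B$ be the event
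$$k(R_\rho-\eta)\le I<I'\le k(R_\rho+\eta).$$
By the law of large numbers and symmetry, $Q^{\otimes k}(\mathcal B)\to1/2$.

On $\mathcal B$, the vector $\boldsymbol X'$ is closer to $\boldsymbol Y$ than $\boldsymbol X$ is. Changing the measure of $\boldsymbol X'$ gives
$$q\ge e^{-k(R_\rho+\eta)}\,Q^{\otimes k}(\mathcal B\mid\boldsymbol X,\boldsymbol Y).$$
The true law of $(\boldsymbol X,\boldsymbol Y)$ has density $e^{-kE_0(\rho)+\rho I}$ with respect to its law under $Q^{\otimes k}$. Using $\min\{1,ab\}\ge b\min\{1,a\}$ for $b\in[0,1]$, we obtain
$$\mathbb E\min\{1,(m-1)q\}\ge Q^{\otimes k}(\mathcal B)\,e^{-k(E_0(\rho)-\rho R_\rho+\rho\eta)}\min\left\{1,(m-1)e^{-k(R_\rho+\eta)}\right\}.$$
Letting $k\to\infty$ and then $\eta\to0$ gives
$$\limsup_{k\to\infty}-\frac1k\log P^*\le E_0(\rho)-\rho R_\rho+\max\{R_\rho-R,0\}.$$
Choose $\rho$ to maximize $E_0(\rho)-\rho R$ on $[0,1]$. Then $R_\rho=R$, or $\rho=1$ and $R_\rho\ge R$, or $\rho=0$ and $R_\rho\le R$. In each case the right side equals $E_0(\rho)-\rho R$, which proves (i).

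For (ii), let $\psi$ be the $\mathcal N(0,1+S/2)$ density, and put
$$L=\sum_{j=1}^k\log\frac{\phi(Y(j)-X_T(j))}{\psi(Y(j))}.$$
The summands are i.i.d., with mean $C$ and variance $S/(2+S)\le2C$. Given $\boldsymbol A$, the decision regions of any classifier have total $\psi^{\otimes k}$-measure one. Its average probability of success is therefore at most $\Pr(L>\tau)+e^\tau/m$, for any $\tau$.

Take $\tau=(1-\delta/2)\log m$. If $kC\le(1-\delta)\log m$, Chebyshev's inequality gives $\Pr(L>\tau)\le8/(\delta^2\log m)$, and (ii) follows. ∎

### 7.2. Proof of Theorem 3

We apply the union bound conditionally on the noise, in the manner of the random-coding union bound of [13]. Let $\boldsymbol W=\boldsymbol w/\sigma$, let $\boldsymbol V\sim\mathcal N(0,\boldsymbol I_k)$ be independent of it, and put
$$D=\sqrt S\,\langle\boldsymbol W,\boldsymbol V\rangle-\tfrac S2\|\boldsymbol V\|^2,\qquad q_k=\Pr(D\ge0\mid\boldsymbol W).$$

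For $l\ne T$, the vector $\alpha\boldsymbol A(\boldsymbol f_l-\boldsymbol f_T)/\sigma$ is distributed as $\sqrt{S_l}\,\boldsymbol V$ for some $S_l\ge S$. Candidate $l$ fits the data at least as well as $T$ when $\sqrt{S_l}\,\|\boldsymbol V\|^2\le2\langle\boldsymbol W,\boldsymbol V\rangle$, and this event shrinks as $S_l$ grows. The error of the ERM is therefore at most
$$\mathbb E\min\{1,(m-1)q_k\}.$$
In the star class, the differences $\boldsymbol f_l-\boldsymbol f_1$ are orthogonal and have squared norm $d_{min}=4/m$. For $T=1$ the competitors are then independent given $\boldsymbol W$, and the error equals
$$\mathbb E\big[1-(1-q_k)^{m-1}\big].$$
By bounded convergence, the first two claims follow once we show that $k^{-1}\log q_k\to-J$ almost surely.

Realize the noise as one infinite sequence, so that $\|\boldsymbol W\|^2/k\to1$ almost surely. For $\lambda>-1/S$,
$$\frac1k\log\mathbb E\big[e^{\lambda D}\mid\boldsymbol W\big]=-\frac12\log(1+\lambda S)+\frac{\|\boldsymbol W\|^2}{k}\cdot\frac{\lambda^2S}{2(1+\lambda S)},$$
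and the expectation is infinite for other $\lambda$. The limit $\Lambda(\lambda)$ is smooth on $(-1/S,\infty)$, tends to $\infty$ as $\lambda\downarrow-1/S$, and satisfies $\Lambda'(0)<0<\Lambda'(1)$. Under these conditions the Gärtner–Ellis theorem [14, Theorem 2.3.6] gives
$$\frac1k\log\Pr(D\ge0\mid\boldsymbol W)\longrightarrow\min_\lambda\Lambda(\lambda)=-J.$$

To prove $J<C$, write $h=S/2$ and $\lambda S=hx$. Since the maximum defining $J$ is attained, it suffices to show that for all $x\ge0$,
$$(1+hx)\log s<\frac{hx^2}2,\qquad\text{where }s=\frac{1+hx}{1+h}.$$
This is immediate for $x\le1$. For $x>1$ we have $1<s<x$, and the inequality $\log s\le(s-1)/\sqrt s$ gives
$$(1+hx)\log s\le h(x-1)\sqrt s\le h(x-1)\sqrt x<\frac{hx^2}2.$$
The last step uses $4(x-1)^2\le x^2(x-1)<x^3$.

Finally, as $S\to0$, the bracket defining $J$ equals $S(\lambda-\lambda^2)+O(S^2)$ uniformly on $[0,1]$. Thus $J\sim S/8$, while $C\sim S/4$. ∎
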